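\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cnt}{\mathsf{count}}
\newcommand{\tot}{\mathsf{total}}
\newcommand{\val}{\mathsf{value}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Tower}{\mathsf{Tower}}
\newcommand{\aon}{\mathsf{on}}
\newcommand{\aout}{\mathsf{out}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\NOR}{\mathsf{NOR}}
\renewcommand\paragraph[1]{\smallskip\noindent\textbf{#1.}}

\title{Sound Advice Can Slow Down Monte Carlo Tree Search\\ from Polynomial to Tower Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

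\begin{document}
\maketitle

\begin{abstract}
We study how symbolic advice affects the convergence time of Monte Carlo tree search (MCTS), with the logarithmic UCT bonus, averaging backups and an exploration constant in a fixed range. For every large horizon $H$, we construct a deterministic Markov decision process that plain MCTS solves in $H^6$ iterations, and on which forbidding a single strictly suboptimal action raises this number to a tower of exponentials of height $H-O(1)$. On another process, replacing uniformly random rollouts by exact optimal values has the same effect, with probability close to one. Both are instances of a general construction. Given a fixed number of safety properties, one can prescribe freely which of their combinations, used for selection and for simulation, lead with high probability to polynomial time and which lead to tower time. Every one of these properties forbids only strictly suboptimal actions. For deterministic processes with a bounded number of actions, the height of the tower is optimal up to an additive constant.
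\end{abstract}

\section{Introduction}

Monte Carlo tree search (MCTS) chooses an action in a Markov decision process (MDP) by growing a partial unfolding of depth $H$. It descends this tree with the UCT rule~\cite{KS06} and evaluates new nodes by random simulations. Domain knowledge is commonly supplied in two ways: bad actions are removed from the tree, and the simulations are made more realistic.

Busatto-Gaston, Chakraborty and Raskin~\cite{BCR20} formalised both as \emph{symbolic advice}. A selection advice is a formula that prunes the tree, and a simulation advice is a formula that the sampled paths must satisfy. They ask that the selection advice be strongly enforceable and preserve an optimal strategy. Their main theorem states that the bias after $n$ iterations is then $O((\ln n)/n)$, as it is without advice. Their experiments show more than preservation. A safety property helps when used for selection, helps more when used for simulation, and helps most when used for both.

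It is natural to ask whether the theorem can be strengthened to match. One might hope that removing dominated actions never costs much, that more accurate simulations never cost much, or at least that two advice which are harmless separately are harmless together. We show that all three statements are false, even if ``much'' is allowed to mean any elementary function of the horizon and of the original number of iterations.

\paragraph{Contributions}
Our main result is Theorem~\ref{thm:main}. Fix a number $r$ of safety properties and a compact range of positive exploration constants. There are $4^r$ ways to choose which properties guide selection and which guide simulation. Label each of them \emph{fast} or \emph{slow} arbitrarily. For all large $H$, we build one deterministic MDP, with two actions, $O(H\log H)$ states and optimal value $1$, that realises this labelling with probability as close to one as desired. The $r$ properties forbid only strictly suboptimal actions.
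\begin{itemize}
\item Under a fast choice, the error after $n$ iterations is $O(H^5\ln(en)/n)$, and the recommended action is optimal for all $n\geq H^6$.
\item Under a slow choice, the value estimate and the true value of the recommended action are both close to $0$, for every $n$ between a polynomial in $H$ and a tower of height $H-O(1)$.
\end{itemize}
The slowdown can be caused by deleting one edge of the search tree (Corollary~\ref{cor:edge}), or by making all simulations exact (Corollary~\ref{cor:exact}). It is essentially the largest possible on deterministic MDPs with boundedly many actions, where a tower of height $H+O(1)$ always suffices (Proposition~\ref{prop:upper}). The results are asymptotic in $H$, and the constants are very large.

The mechanism is the following. A dominated action can keep the search from discovering the best reward of a mediocre branch. Once that action is removed, the mediocre branch looks attractive and delays the discovery of the optimum. The delay gives further mediocre branches the time to reveal their own rewards, and each of them exponentiates the delay. We turn this effect into a $\NOR$ gate that can be composed with itself.

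\paragraph{Related works}
Coquelin and Munos~\cite{CM07} introduced a chain with misleading rewards on which UCT needs a tower of exponentials. Orseau and Munos~\cite{OM24} repaired its analysis for rewards in $[0,1]$, and obtained $H-3\log_2H-O(1)$ exponentials for UCT without a simulation phase. The exponentiation step in our Lemma~\ref{lm:closed} comes from these works. They exhibit an MDP that is hard for the search. We need a chain that is hard or provably easy according to the advice, and this is what requires a new construction.

Experiments have long shown that better rollouts can produce worse play~\cite{GS07,JKR17}. Nguyen, Lee and Leong~\cite{NLL12} observed, for a variant of UCT, that a heuristic can hurt by making suboptimal arms look good, and related this informally to the chain of~\cite{CM07}. Nguyen and Ramanujan~\cite{NR24} proved that UCT with a perfect heuristic exhibits lookahead pathology on a family of games, when the exploration constant grows with the budget. We know of no earlier proof of a non-elementary loss caused by sound pruning or by exact simulations. Corollary~\ref{cor:edge} is reminiscent of Braess's paradox~\cite{Braess68}, in which an apparent improvement on one edge degrades a whole network.

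The rate stated in~\cite{BCR20} rests on a concentration result of~\cite{KS06} whose proof is incomplete, as explained by Shah, Xie and Xu~\cite{SXX20}. We use neither result, and our proofs are self-contained. Our upper bound is an induction on the depth, of the kind used to prove logarithmic regret on deterministic trees (see for instance~\cite{Li26}).

\section{Preliminaries}\label{sec:prelim}

We write $[r]=\{1,\dots,r\}$, $\Tower(0)=1$ and $\Tower(k+1)=\exp(\Tower(k))$.

\subsection{Markov decision processes and advice}

All MDPs in this paper are deterministic. Such an MDP $M$ has finitely many states, a finite set $A$ of actions, a successor and a reward for each state-action pair, and a terminal reward for each state. We fix an initial state $s_0$ and a horizon $H\geq1$. The \emph{total reward} of a path is the sum of its rewards and of the terminal reward of its last state. We assume that it lies in $[0,1]$. Its maximum over the paths of length $H$ from $s_0$ is denoted by $\Val^H_M(s_0)$. A \emph{node} is a path of length at most $H$ from $s_0$.

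An \emph{advice} is a property of paths of length $H$. It \emph{allows} an action $a$ at a node $p$ if some path that extends $p$ by $a$ satisfies it. Otherwise the action is \emph{pruned}. Following~\cite{BCR20}, an advice is \emph{strongly enforceable} if its paths are exactly those of a nondeterministic strategy that never runs out of actions. It satisfies the \emph{optimality assumption} if, from every state, it allows an optimal strategy.

\subsection{MCTS under advice}

We use the algorithm of~\cite[Sections~3 and~4.1]{BCR20}, with a selection advice $\varphi$, a simulation advice $\psi$, an exploration constant $C>0$ and a number $c\geq1$ of samples. The search tree is initially empty. Each iteration starts at $s_0$. While the current node $p$ is in the tree and has length less than $H$, the iteration selects an action allowed by $\varphi$ that maximises the \emph{index}
\[
\val(p,a)+C\sqrt{\frac{\ln\cnt(p)}{\cnt(p,a)}}\,.
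\]
Untried actions have index $+\infty$, and ties are broken arbitrarily.

If a node of length $H$ is reached, the \emph{payoff} of the iteration is its total reward. Otherwise the iteration stops at a new node $q$, adds it to the tree and \emph{simulates} it. To do so, it extends $q$ to length $H$ independently $c$ times, choosing uniformly among the actions allowed by $\psi$. The payoff is the average total reward of these extensions. If no extension satisfies $\psi$, the reward to come after $q$ is taken to be $0$.

For a node or a node-action pair, $\cnt$ is the number of past iterations that visited it, $\tot$ is the sum of their payoffs, and $\val=\tot/\cnt$.\footnote{In~\cite{BCR20}, the statistics of $p$ omit the rewards collected before $p$. This shifts all indices at $p$ equally and changes no selection.} Thus $\cnt(p)=1+\sum_a\cnt(p,a)$ for a node of the tree of length less than $H$, and the pair $(p,a)$ has the same statistics as the child it leads to. After $n$ iterations, we write $V_n=\val(s_0)$. The \emph{recommended} actions are the tried actions that maximise $\val(s_0,a)$. A \emph{run} is an infinite execution of the algorithm.

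We also consider other ways to simulate. A run is \emph{faithful} if the payoff of each simulation lies between the least and the greatest total reward of an extension of the simulated node to length $H$. A simulation is \emph{exact} if its payoff is the greatest of them. Exact simulations are obtained from the simulation advice ``play only optimal actions'', applied from the simulated node onwards.

\begin{lemma}\label{lm:select}
Let $\Gamma\geq1$ and $\beta=(1+\Gamma)^{-2}$. Consider a run with $C\in[1/\Gamma,\Gamma]$ and payoffs in $[0,1]$, and a node $p$ of length less than $H$ whose current count is $t$.
\begin{enumerate}
\item[(i)] Suppose that an action $a$ of count $m\geq1$ is now selected at $p$. Then every allowed action $a'$ has been tried. Let $\Delta=\val(p,a')-\val(p,a)$. If $\Delta\geq0$, then $m\leq\cnt(p,a')$. If $\Delta>0$, then $m\leq\Gamma^2\Delta^{-2}\ln t$.
\item[(ii)] If $t\geq2$, every allowed action has count at least $\beta\ln((t-1)/|A|)$.
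\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) holds because the index of $a$ is finite and is at least that of $a'$.

For (ii), some action has count $m'\geq(t-1)/|A|$, and we may assume $m'\geq2$. At its last selection, its count was $m'-1\geq\ln m'$ and the count of $p$ was some $t'\geq m'$. At that time, the count $m$ of any allowed action satisfied
$C\sqrt{(\ln t')/m}\leq1+C\sqrt{(\ln t')/(m'-1)}$.
Hence $m^{-1/2}\leq(1+\Gamma)(\ln m')^{-1/2}$.
\end{proof}

By (ii), a node that can be reached by allowed actions is visited infinitely often.

\section{The effect of advice on convergence time}\label{sec:results}

Our examples are MDPs of a simple form, in which a path collects at most one reward.

\begin{definition}[Gadget]
A \emph{gadget} is a deterministic MDP with actions $\aon$ and $\aout$, an absorbing sink and no other cycle, in which all states are reachable from the initial state. A transition from another state to the sink is an \emph{exit}. Exits have rewards in $[0,1]$. All other rewards, including terminal rewards, are $0$. An exit may carry a \emph{mark} in $[r]$. The gadget is \emph{sound} if, from the source of every marked exit, one can reach an unmarked exit of strictly greater reward.
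\end{definition}

The \emph{height} of a gadget is the greatest number of steps that a path takes to enter the sink. We always use a horizon that is at least the height. The \emph{value} of the gadget is then its greatest exit reward. In a faithful run, an iteration that selects an exit has the reward of that exit as its payoff. So the precise horizon has no influence on the search outside the sink.

For $X\subseteq[r]$, let $\varphi_X$ be the safety property ``no exit with a mark in $X$ is taken''. It is the conjunction of the $\varphi_{\{i\}}$ for $i\in X$. In a sound gadget, marked exits are strictly suboptimal, so every state has an unmarked action and every optimal strategy satisfies $\varphi_X$. Therefore $\varphi_X$ is strongly enforceable and satisfies the optimality assumption.

A \emph{configuration} is a pair $(X,Y)$ of subsets of $[r]$. It stands for MCTS with selection advice $\varphi_X$ and simulation advice $\varphi_Y$. In particular, $(\emptyset,\emptyset)$ is plain MCTS with uniform rollouts. All these algorithms have faithful runs on sound gadgets, because a node with no extension satisfying $\varphi_Y$ already ends in the sink.

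\begin{definition}[Fast and slow runs]\label{def:fastslow}
Fix $H$, $d$ and $\epsilon$. A run on a gadget of value $1$ is
\begin{itemize}
\item \emph{fast} if $1-V_n\leq dH^5\ln(en)/n$ for all $n\geq1$, and if for all $n\geq H^6$ we have $V_n\geq1-\epsilon$ and only optimal actions are recommended;
\item \emph{slow} if, for all $n$ with $H^d\leq n\leq\Tower(H-d)$, we have $V_n\leq\epsilon$ and every path that starts with a recommended action has total reward at most $\epsilon$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Fix $r,c,\Gamma\geq1$, $\epsilon,\eta\in(0,1/4]$, and a function $F$ from configurations to $\{0,1\}$. There is an integer $d$ such that, for every large enough $H$, some sound gadget of value $1$, height at most $H$ and $O(H\log H)$ states has the following property. For every $C\in[1/\Gamma,\Gamma]$, every tie-breaking rule and every configuration $(X,Y)$, with probability at least $1-\eta$, the run is fast if $F(X,Y)=1$ and slow if $F(X,Y)=0$.

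If $F$ does not depend on $Y$, the conclusion holds for every faithful run under $\varphi_X$.
\end{theorem}

\begin{example}
For $r=1$, the configurations correspond to the four variants of MCTS compared in~\cite[Table~1]{BCR20}. All sixteen patterns of fast and slow behaviour occur. For instance, the search can be fast with no advice, fast with selection advice, fast with simulation advice, and slow with both.
\end{example}

The proof also gives the following two statements. In both, the parameters are fixed as in Theorem~\ref{thm:main}, $d$ is a suitable constant, $H$ is large enough, and $C$ ranges over $[1/\Gamma,\Gamma]$.

\begin{corollary}[One pruned action]\label{cor:edge}
There is a sound gadget of value $1$ and height at most $H$, tree-shaped apart from its sink, with exactly one marked exit and the following property. Every faithful run without selection advice is fast, and every faithful run in which this exit is pruned is slow.
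\end{corollary}

As this holds for every run, it also holds in expectation. Without advice, we have $|\mathbb E[V_n]-\Val^H_M(s_0)|\leq\kappa\ln(en)/n$ for all $n$, with $\kappa=dH^5$. With the advice, any constant $\kappa$ for which this bound is valid is at least $\Tower(H-d-1)$.

\begin{corollary}[Exact simulations]\label{cor:exact}
There is a gadget of value $1$ and height at most $H$ on which, without selection advice, the run with uniform rollouts is fast with probability at least $1-\eta$, while every run with exact simulations is slow.
\end{corollary}

The height of these towers cannot be increased by more than a constant. The proof of this is in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Fix $|A|\geq2$, $\Gamma\geq1$ and $\epsilon>0$. There is an integer $d'$ with the following property. Consider any deterministic MDP $M$ with actions $A$, any horizon $H$, any strongly enforceable selection advice satisfying the optimality assumption, and any run with $C\in[1/\Gamma,\Gamma]$ and payoffs in $[0,1]$. For all $n\geq\Tower(H+d')$, we have $|V_n-\Val^H_M(s_0)|\leq\epsilon$, and every recommended action starts a path of total reward at least $\Val^H_M(s_0)-\epsilon$.
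\end{proposition}

\section{Building blocks}\label{sec:blocks}

From now on, $r$ and $c$ are fixed. We first describe a gadget that hides a reward for a controlled time, and one that detects the simulation advice. We then explain how gadgets are assembled.

\subsection{Corridors and probes}

The \emph{corridor} of length $\ell$ has states $z_\ell,\dots,z_1$, starts in $z_\ell$, and has no marks. At every state, $\aout$ is an exit of reward $0$. The action $\aon$ leads from $z_j$ to $z_{j-1}$ for $j>1$. At $z_1$ it is an exit of reward $1$, called the \emph{goal}. The next lemma, proved in Appendix~\ref{app:corridor}, says that the search solves a corridor in $\Theta(2^\ell)$ iterations, however good or bad the simulations are.

\begin{lemma}\label{lm:corridor}
For every $\Gamma\geq1$ there is $B\geq1$ such that, for every $\ell$ and every faithful run with $C\in[1/\Gamma,\Gamma]$ on the corridor of length $\ell$:
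\begin{enumerate}
\item[(a)] at least $2^\ell/B$ iterations precede the first one that selects the goal, and their payoffs sum to at most $\ell$;
\item[(b)] $n(1-V_n)\leq B(2^\ell+\ell\ln n)$ for all $n\geq1$.
\end{enumerate}
\end{lemma}

An \emph{$i$-probe} with parameters $L,L'$ has states $u_L,\dots,u_1$ and starts in $u_L$. Both actions lead from $u_j$ to $u_{j-1}$, where $u_0$ is the initial state of a corridor of length $L'$. All exits of this corridor except its goal receive the mark $i$. A probe is a sound gadget. Its \emph{risk} is $cL2^{-L'}$.

We will use \emph{rescaled copies} of gadgets. Rescaling to an interval $[x,y]\subseteq[0,1]$, with $x<y$, replaces every exit reward $\rho$ by $x+(y-x)\rho$ and keeps the marks. Each gadget that we build contains finitely many rescaled probes, and each of them is entered by a single path. The \emph{risk} of the gadget is the sum of their risks.

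\begin{definition}[Regular run]
A run is \emph{regular for $(X,Y)$} if it is faithful, its selection advice is $\varphi_X$, and the following holds for every $i$ and every $i$-probe, with parameters $L,L'$. The payoffs of the first $L$ visits to the probe all equal its greatest exit reward if $i\in Y$, and all equal its least exit reward if $i\notin Y$.
\end{definition}

\begin{lemma}\label{lm:regular}
On a sound gadget of risk at most $\eta$, the run under $(X,Y)$ is regular for $(X,Y)$ with probability at least $1-\eta$. Every run under $\varphi_X$ with exact simulations is regular for $(X,[r])$.
\end{lemma}
\begin{proof}
Each iteration adds at most one node. So each of the first $L$ visits to an $i$-probe ends with a simulation from one of the states $u_L,\dots,u_1$. If $i\in Y$, every sample takes the goal of the probe, and an exact simulation has the same payoff. If $i\notin Y$, the samples choose their actions uniformly, and each takes the goal with probability $2^{-L'}$. A union bound concludes.
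\end{proof}

This is our only use of probability. All the remaining arguments apply to every regular run. They compose because of the following observation.

\begin{lemma}\label{lm:rescale}
Suppose that a gadget contains a copy of a gadget $G$, rescaled to $[x,y]$ and entered by a single path. Restrict a regular run with constant $C$ to the iterations that enter this copy, and apply $\rho\mapsto(\rho-x)/(y-x)$ to the payoffs. The result is a regular run on $G$, for the same configuration, with constant $C/(y-x)$.
\end{lemma}
\begin{proof}
The indices at a node depend only on the iterations that visit it. The map preserves their order and divides the bonus by $y-x$. Every path through the copy takes exactly one exit, so faithfulness and the condition on probes are preserved.
\end{proof}

\subsection{Ladders}

A \emph{lure} is either a sound gadget or a single exit, possibly marked. Fix $\epsilon\in(0,1/4]$ and integers $\ell\geq1$ and $h\geq3$. Let $\lambda=\epsilon/6$, and define
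\[
\delta_k=\frac{\lambda}{k(k+1)}\quad(1\leq k<h),\qquad \delta_h=\lambda,\qquad
\lo_k=2\lambda-\sum_{i\leq k}\delta_i,\qquad \hi_k=3\lambda+\sum_{i\leq k}\delta_i\,.
\]
The intervals $[\lo_k,\hi_k]$, for $0\leq k\leq h$, grow with $k$. They have length at least $\lambda$ and lie in $(0,5\lambda)$.

\begin{definition}[Ladder]
The \emph{ladder} with lures $G_1,\dots,G_h$ has states $v_h,\dots,v_1$ and starts in $v_h$. At $v_k$, the action $\aon$ leads to $v_{k-1}$. The action $\aout$ enters $G_k$ rescaled to $[\lo_k,\hi_k]$, or is that rescaled exit if $G_k$ is a single exit. The state $v_0$ is the initial state of the \emph{base}, a corridor of length $\ell$ rescaled to $[\lo_0,1]$.
\end{definition}
\[
\begin{array}{ccccccccl}
v_h&\xrightarrow{\ \aon\ }&\cdots&\xrightarrow{\ \aon\ }&v_2&\xrightarrow{\ \aon\ }&v_1&\xrightarrow{\ \aon\ }&\text{base, with goal }1\\
\downarrow&&&&\downarrow&&\downarrow&&\\
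G_h&&&&G_2&&G_1&&
\end{array}
\]

A ladder is a sound gadget of value $1$. Its \emph{spine} consists of $v_h,\dots,v_1$ and the $\ell$ states of the base. We identify these states with their nodes. The count and the value of \emph{lure $k$} are those of the pair $(v_k,\aout)$.

Until its best reward is found, a lure looks worse than everything further along the spine. Afterwards, it looks better than everything further along except the goal of the base. The next two lemmas treat these two situations. Both concern a faithful run with $C\in[1/\Gamma,\Gamma]$, and we set $D_k=4\Gamma^2/\delta_k^2$. We say that a node $p$ has \emph{loss at most $Q$} if, at all times after its creation,
\[
\cnt(p)-\tot(p)\leq Q\ln(e\cdot\cnt(p))\,.
\]

\begin{lemma}[Open rung]\label{lm:open}
Let $v_{k-1}$ have loss at most $Q\geq1$. Let $1\leq K\leq N$, where $N$ is an integer with
\begin{equation}\label{eq:open}
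N>D_k\ln(1+N+16Q^2)\,.
\end{equation}
Suppose that lure $k$ is pruned, or has value at most $\lo_k+\delta_k/2$ whenever its count is in $[K,N]$. Then $v_k$ has loss at most $Q+K+D_k+2$.
\end{lemma}
\begin{proof}
By faithfulness, $\val(v_{k-1})\geq\lo_{k-1}=\lo_k+\delta_k$ whenever this value is defined. Since $\ln(en)\leq2\sqrt n$, we also have $\val(v_{k-1})\geq1/2\geq\hi_k+\delta_k/2$ whenever $\cnt(v_{k-1})\geq16Q^2$.

Suppose that lure $k$ is selected while its count is $m\geq K$. If $m\leq N$ or $\cnt(v_{k-1})\geq16Q^2$, then the value of $\aon$ exceeds that of $\aout$ by at least $\delta_k/2$. Lemma~\ref{lm:select}(i) then gives $m\leq D_k\ln\cnt(v_k)$.

The remaining case, where $m>N$ and $\cnt(v_{k-1})<16Q^2$, is impossible. Indeed, the lure would have been selected earlier with count $N$, at a time when $\cnt(v_k)\leq1+N+16Q^2$. The bound just obtained would contradict~\eqref{eq:open}.

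So the count of lure $k$ never exceeds $K+1+D_k\ln\cnt(v_k)$. Each visit to the lure contributes at most $1$ to $\cnt(v_k)-\tot(v_k)$, and so does the simulation of $v_k$. All other visits to $v_k$ go through $v_{k-1}$.
\end{proof}

For $0\leq k\leq h$, let $n_k$ be the count of $v_k$ just before the first iteration that selects the goal of the base. Note that $n_0\leq n_1\leq\dots\leq n_h$.

\begin{lemma}[Closed rung]\label{lm:closed}
Let $1\leq K\leq N\leq\infty$. Suppose that lure $k$ is not pruned, and has value at least $\hi_k-\delta_k/2$ whenever its count is in $[K,N]$. If $n_{k-1}\geq4(\ell+k)/\delta_k$ and $\beta\ln(n_{k-1}/2)\geq K$, then
\[
n_k\geq\min\bigl\{N,\ \exp\bigl(n_{k-1}/(4D_k)\bigr)\bigr\}\,.
\]
\end{lemma}
\begin{proof}
Consider the first iteration that selects the goal of the base. All earlier payoffs through $v_{k-1}$ are at most $\hi_{k-1}$, except possibly for fewer than $\ell+k$ simulations of spine nodes. Hence $\val(v_{k-1})\leq\hi_{k-1}+\delta_k/4$.

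By Lemma~\ref{lm:select}(ii) and $n_k>n_{k-1}$, lure $k$ has count at least $K$. If this count exceeds $N$, so does $n_k$. Otherwise the lure has value at least $\hi_{k-1}+\delta_k/2$. As the iteration selects $\aon$ at $v_k$, Lemma~\ref{lm:select}(i) with a gap of at least $\delta_k/4$ gives $n_{k-1}\leq4D_k\ln n_k$.
\end{proof}

\section{Computing with advice}\label{sec:nor}

We view a function of configurations as a Boolean function of the variables $x_i$, meaning $i\in X$, and $y_i$, meaning $i\in Y$. We prove Theorem~\ref{thm:main} by induction on a formula for $F$ whose only connective is $\NOR(F_1,F_2)=\neg(F_1\vee F_2)$.

\subsection{Signals}

The next two definitions describe the output and the inputs of a gate.

\begin{definition}[Realisable function]
A function $F$ is \emph{realisable} if, for all $\Gamma\geq1$ and $\epsilon,\eta\in(0,1/4]$, there is an integer $d$ such that the following holds for all large $H$. There is a sound gadget of value $1$, height at most $H$, risk at most $\eta$ and $O(H\log H)$ states, on which every run that has $C\in[1/\Gamma,\Gamma]$ and is regular for some $(X,Y)$ is fast if $F(X,Y)=1$ and slow otherwise.
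\end{definition}

For a lure that is a single exit, we let $V_n$ be its reward. Such a lure is pruned if its mark is in $X$. A lure that is a gadget is never pruned.

\begin{definition}[Signal]
A function $F$ \emph{has signals} if, for all $\Gamma\geq1$ and $\alpha,\eta\in(0,1/4]$, and for all large $\ell$, there is a lure of risk at most $\eta$ with the following property. For every run that has $C\in[1/\Gamma,\Gamma]$ and is regular for some $(X,Y)$, and for all $n\in[\sqrt\ell,\exp(\ell^5)]$:
\begin{itemize}
\item if $F(X,Y)=1$, then the lure is not pruned and $V_n\geq1-\alpha$;
\item if $F(X,Y)=0$, then the lure is pruned or $V_n\leq\alpha$.
\end{itemize}
We call this lure a \emph{signal of order $\ell$}, with parameters $(\Gamma,\alpha,\eta)$.
\end{definition}

\begin{lemma}\label{lm:signals}
The functions $0$, $\neg x_i$ and $y_i$ have signals, and so does every realisable function.
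\end{lemma}
\begin{proof}
For $0$, use an unmarked exit of reward $0$. For $\neg x_i$, use an exit of reward $1$ marked $i$. For $y_i$, use an $i$-probe with $L=\lceil\exp(\ell^5)\rceil$ and $L'=\lceil\log_2(cL/\eta)\rceil$.

For a realisable function, take $\epsilon=\alpha$. We may assume $d\geq6$, since increasing $d$ weakens both conditions of Definition~\ref{def:fastslow}. Use the gadget for $H=\lfloor\ell^{1/(2d)}\rfloor$. Then $H^6\leq H^d\leq\sqrt\ell$, and $\Tower(H-d)\geq\exp(\ell^5)$ for large $\ell$.
\end{proof}

\subsection{The gate}

The gate is a ladder whose first two lures are the inputs and whose other lures are corridors. These corridors are long enough to stay hidden if the base is solved without delay. They are also short enough to be solved in time to obstruct the search, if one of the inputs delays it.

\begin{proposition}\label{prop:nor}
If $F_1$ and $F_2$ have signals, then $\NOR(F_1,F_2)$ is realisable.
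\end{proposition}
\begin{proof}
Fix $\Gamma$, $\epsilon$ and $\eta$. Let $B$ be the constant of Lemma~\ref{lm:corridor} for $\Gamma/\lambda$. We first choose $\ell$ large, then $d$ large in terms of $\ell$, then $H$ large, and we set $h=H-d$. Unless stated otherwise, the constants hidden in $O(\cdot)$ depend only on $\Gamma$ and $\epsilon$.

\paragraph{Construction}
For $1\leq k\leq h$, let
\[
N_k=\bigl\lceil\ell^2\delta_k^{-2}\ln(k+1)\bigr\rceil,\qquad \ell_k=\bigl\lceil\log_2(BN_k)\bigr\rceil\,.
\]
Since $\delta_k^{-1}=O(k^2)$, we have $D_k=O(k^4)$, $N_k=O(\ell^2k^5)$ and $\ell_k=O(\ln(\ell k))$.

Let $G_1$ and $G_2$ be signals of order $\ell$ for $F_1$ and $F_2$, with parameters $(\Gamma/\lambda,\lambda/12,\eta/2)$. They do not depend on $h$, and $\lambda/12=\delta_2/2\leq\delta_1/2$. For $k\geq3$, let $G_k$ be the corridor of length $\ell_k$. Our gadget is the ladder with these lures and a base of length $\ell$.

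Its risk is at most $\eta$. For fixed $\ell$, it has $O(h\log h)$ states, with a constant that depends on $\ell$ and on the two signals. Its height is at most $h+d=H$ once $d$ exceeds $\ell$, the heights of $G_1$ and $G_2$, and all the numbers $\ell_k-k+1$. The latter are bounded above independently of $k$ and $h$.

Consider a regular run with $C\in[1/\Gamma,\Gamma]$. Every rescaling interval has length in $[\lambda,1]$. By Lemma~\ref{lm:rescale}, we may therefore apply Lemma~\ref{lm:corridor} to the base and to $G_3,\dots,G_h$, and the signal property to $G_1$ and $G_2$.

\paragraph{Both inputs are false}
We check that every rung is open. Let $K_1=K_2=\sqrt\ell$, and $K_k=2\ell_k/\delta_k$ for $k\geq3$. Then $K_k=O(\ell k^3)$, and for large $\ell$ we have $K_k\leq N_k$ for all $k$.

Lure $k$ is pruned, or has value at most $\lo_k+\delta_k/2$ whenever its count is in $[K_k,N_k]$. For $k\leq2$, this is the signal property, as $N_k\leq\exp(\ell^5)$. For $k\geq3$, it follows from Lemma~\ref{lm:corridor}(a), as $N_k\leq2^{\ell_k}/B$ and $\ell_k/K_k=\delta_k/2$.

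By Lemma~\ref{lm:corridor}(b), $v_0$ has loss at most $Q_0=B2^\ell$. Define $Q_k=Q_{k-1}+K_k+D_k+2$, so that $Q_k=O(2^\ell(k+1)^5)$. Then
\[
D_k\ln(1+N_k+16Q_{k-1}^2)=O\bigl(\delta_k^{-2}(\ell+\ln k)\bigr)\,.
\]
For large $\ell$, this is less than $N_k$ for all $k$. By induction, Lemma~\ref{lm:open} shows that $v_k$ has loss at most $Q_k$.

Choose $d$ large enough that $Q_h\leq dh^5$ for all $h$. Then $1-V_n\leq dH^5\ln(en)/n$ for all $n$. For large $H$ and $n\geq H^6$, this gives $V_n\geq1-\epsilon\geq3/4$. Some root action then has value at least $V_n-1/n>1/4$. As the value of $\aout$ is at most $\hi_h<1/4$, only the optimal action $\aon$ is recommended. The run is fast.

\paragraph{Some input is true: the goal is found late}
Let $k\in\{1,2\}$ be such that $F_k(X,Y)=1$. By Lemma~\ref{lm:corridor}(a), $n_{k-1}\geq n_0\geq2^\ell/B$. For large $\ell$, Lemma~\ref{lm:closed} applies with $K=\sqrt\ell$ and $N=\exp(\ell^5)$, and yields
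\begin{equation}\label{eq:seed}
\ln n_2\geq\ln n_k\geq\ell^5\,.
\end{equation}

Now let $k\geq3$, and set $K'_k=\ell N_k/\delta_k=O(\ell^3k^7)$. By Lemma~\ref{lm:corridor}(b), when lure $k$ has count $m$, its value is at least $\hi_k-B(2^{\ell_k}+\ell_k\ln m)/m$. The subtracted term decreases for $m\geq3$. At $m=K'_k\leq N_k^2$, it is $O(N_k)/K'_k=O(\delta_k/\ell)$. So for large $\ell$,
\begin{equation}\label{eq:awake}
\text{lure $k$ has value at least $\hi_k-\delta_k/2$ whenever its count is at least $K'_k$.}
\end{equation}

We prove by induction that $\ln n_{k-1}\geq\ell^4k^7$ for $3\leq k\leq h$. For $k=3$, this follows from~\eqref{eq:seed}. Assume that it holds for $k$. If $\ell$ is large enough, independently of $k$, it implies
\[
n_{k-1}\geq\frac{4(\ell+k)}{\delta_k},\qquad \beta\ln\frac{n_{k-1}}2\geq K'_k,\qquad
\sqrt{n_{k-1}}\geq\max\{8D_k,\ \ell^4(k+1)^7\}\,.
\]
Lemma~\ref{lm:closed}, with $K=K'_k$ and $N=\infty$, gives
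\[
\ln n_k\geq\frac{n_{k-1}}{4D_k}\geq2\sqrt{n_{k-1}}\geq\ell^4(k+1)^7\,.
\]
This completes the induction. It also shows that $\sqrt{n_k}\geq\exp(\sqrt{n_{k-1}})$ for $3\leq k\leq h$. As $\sqrt{n_2}\geq\Tower(2)$, we obtain $n_h\geq\Tower(h)$.

\paragraph{Some input is true: the output is wrong}
Consider the tree after $n$ iterations, where $H^d\leq n\leq\Tower(h)$. The goal of the base has not been selected. So all payoffs are at most $5\lambda$, except possibly for at most $H$ simulations of spine nodes. Hence $V_n\leq5\lambda+H/n\leq\epsilon$ for large $H$.

By Lemma~\ref{lm:select}(ii), both root actions have count at least $\beta\ln((H^d-1)/2)$. Since $\delta_h=\lambda$, we have $K'_h=O(\ell^3\ln H)$. For large $d$, these counts are therefore at least $K'_h$, and~\eqref{eq:awake} gives
\[
\val(v_h,\aout)\geq\hi_{h-1}+\lambda/2\,.
\]

Let $m=\cnt(v_{h-1})$, and let $j$ be the number of spine nodes in the tree other than the root. Then $\val(v_h,\aon)\leq\hi_{h-1}+j/m$. We claim that $j/m<\lambda/2$.

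These $j$ nodes form a path, and the $i$-th from its far end has count at least $i$. So at least $j/2$ of them have count at least $j/2$. The action $\aout$ is pruned at no more than two of them, and an iteration selects $\aout$ at no more than one spine node. For $j\geq8$, Lemma~\ref{lm:select}(ii) thus gives
\[
m\geq(j/2-2)\,\beta\ln(j/4-1/2)\,.
\]
This proves the claim when $j$ exceeds a constant depending on $\Gamma$ and $\epsilon$. For smaller $j$, the claim holds for large $H$, because $m\geq\beta\ln((H^d-1)/2)$.

So only $\aout$ is recommended. Every path that starts with it has total reward at most $\hi_h<\epsilon$. The run is slow.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:signals} and Proposition~\ref{prop:nor}, the class of functions that have signals contains $0$, the $\neg x_i$ and the $y_i$, and is closed under $\NOR$. It therefore contains every function of configurations. In particular, $F=\NOR(\neg F,0)$ is realisable, and Lemma~\ref{lm:regular} gives the first statement.

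If $F$ does not depend on $Y$, we use a formula without the variables $y_i$. The gadget then has no probe, so every faithful run under $\varphi_X$ is regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Take $r=1$, and realise $\neg x_1$ through the formula $\NOR(\NOR(\neg x_1,0),0)$. A gate uses one copy of each input and adds no marks. So the gadget has one marked exit. It has no probe, hence it is tree-shaped apart from its sink, and all its faithful runs are regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Take $r=1$, and realise $\neg y_1=\NOR(y_1,0)$. By Lemma~\ref{lm:regular}, the run with uniform rollouts is regular for $(\emptyset,\emptyset)$ with probability at least $1-\eta$. Every run with exact simulations is regular for $(\emptyset,\{1\})$.
\end{proof}

\section{Conclusion and future works}

Strong enforceability and the optimality assumption give no elementary bound on the convergence time with advice in terms of the horizon and the convergence time without it. This remains true for deterministic MDPs, for safety properties that exclude only strictly suboptimal actions, and for exact simulations. Moreover, whether one combination of advice is fast cannot be inferred from whether the others are. A theorem that explains the gains observed in~\cite{BCR20} must therefore use further properties of the MDP or of the advice.

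Our examples are artificial, and we make no claim about the horizons used in practice. The actions that we prune are strictly suboptimal, but they are not the worst actions of the MDP. It would be interesting to know whether one pruned action can have the same effect when it leads directly to the least reward of the MDP. We have also treated only the logarithmic bonus with averaging backups. For polynomial bonuses, the lower bounds of~\cite{OM24} suggest looking for a separation between polynomial and doubly exponential time.

\appendix

\section{Corridors}\label{app:corridor}

In this appendix, $t_j$ denotes the count of $z_j$, and all constants depend only on $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lm:corridor}(a)]
Consider the counts just before the first iteration that selects the goal. All the nodes $z_j$ are in the tree, so $t_j\geq j$. The only positive payoffs so far come from simulations of these nodes, so $\tot(z_j)\leq j$. It remains to bound $t_\ell$ from below.

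Let $1\leq j<\ell$, and let $m$ be the count of $\aout$ at $z_{j+1}$. The iteration selects $\aon$ there, so $m\geq1$ and
\[
C\sqrt{\frac{\ln t_{j+1}}{m}}\leq\frac j{t_j}+C\sqrt{\frac{\ln t_{j+1}}{t_j}}\,.
\]
With $\xi_j=j/(C\sqrt{t_j\ln t_{j+1}})$, this reads $m\geq t_j(1+\xi_j)^{-2}$. Therefore
\begin{equation}\label{eq:growth}
t_{j+1}\geq t_j\bigl(1+(1+\xi_j)^{-2}\bigr)\,.
\end{equation}

Fix an integer $j_0\geq12$ with $\ln j_0\geq12\Gamma^2$. For $j\geq j_0$, we have $\xi_j^2\leq j^2/(12t_j)$, and thus
\[
(1+\xi_j)^{-2}\geq\min\{1/4,\ 3t_j/j^2\}\,.
\]
We use this bound twice. First, $t_j\geq j$ gives $t_{j+1}/t_j\geq1+3/j\geq(1+1/j)^2$, so that $t_j\geq j^2/j_0$ for $j\geq j_0$. Second, this last inequality gives $t_{j+1}/t_j\geq1+3/j_0$ for $j\geq j_0$. So $t_j\geq(1+3/j_0)^{j-j_0}$ for all $j\leq\ell$.

As $\xi_j\leq\Gamma j/\sqrt{t_j\ln2}$, the sum of the $\xi_j$ is bounded by a constant $U$. By~\eqref{eq:growth}, we have $t_{j+1}\geq2t_j(1+\xi_j)^{-2}\geq2t_je^{-2\xi_j}$. Hence $t_\ell\geq2^{\ell-1}e^{-2U}$.
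\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:corridor}(b)]
At any time, let $g=t_0$ be the count of the goal, and let $w_j=t_j-g$. Choose a large constant $W_0$, and set $W_{j+1}=2W_j+W_j^{3/4}$. Then $W_j\geq2^jW_0$. So the product $\prod_j(1+W_j^{-1/4})$ converges, and $W_j=O(2^j)$. We show by induction on $j$ that, whenever $t_j\geq1$,
\begin{equation}\label{eq:waste}
w_j\leq W_j+4\Gamma^2j\ln t_j\,.
\end{equation}
This suffices, since $n(1-V_n)\leq w_\ell$. The case $j=0$ holds because $w_0=0$.

Assume~\eqref{eq:waste} for $j$. Consider a time at which $\aout$ is selected at $z_{j+1}$ with count $m\geq1$, and write $w=w_j$. The value of $\aout$ is $0$, and that of $\aon$ is at least $g/(g+w)$. By Lemma~\ref{lm:select}(i),
\[
m\leq g+w,\qquad\text{and}\qquad m\leq\Gamma^2(1+w/g)^2\ln t_{j+1}\ \text{ if }g\geq1\,.
\]
If $g\geq w$, this gives $m\leq4\Gamma^2\ln t_{j+1}$.

If $g<w$, then $t_j\leq2w-1$ and $t_{j+1}=1+m+t_j\leq4w$. We use the first bound if $g\leq w^{2/3}$, and the second one otherwise. In both cases,
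\[
m\leq w+w^{2/3}\bigl(1+4\Gamma^2\ln(4w)\bigr)\,.
\]
By~\eqref{eq:waste} and $j\leq\log_2W_j$, we also have $w\leq W_j+4\Gamma^2\log_2(W_j)\ln(2w)$. This forces $w\leq2W_j$. Indeed, $w>2W_j$ would give $w/2\leq4\Gamma^2\log_2(w)\ln(2w)$, which fails for $w>2W_0$ when $W_0$ is large. Substituting, we get $m\leq W_j+O(W_j^{2/3}\ln W_j)$. For large $W_0$, this is at most $W_j+W_j^{3/4}-2$.

It follows that the count of $\aout$ at $z_{j+1}$ never exceeds $W_j+W_j^{3/4}-1+4\Gamma^2\ln t_{j+1}$. Since $w_{j+1}$ is the sum of this count, of $w_j$ and of $1$, we obtain~\eqref{eq:waste} for $j+1$.
\end{proof}

\section{The upper bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $V=\Val^H_M(s_0)$. Fix an optimal path allowed by the advice, and let $p_k$ be its prefix of length $H-k$. For a constant $T_0$ that is large in terms of $|A|$, $\Gamma$ and $\epsilon$, define
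\[
T_k=\exp(2T_{k-1}/\beta),\qquad\theta_k=V-\sum_{i=1}^kT_i^{-1/4}\,.
\]
We may assume that $\theta_k\geq V-\epsilon/2$ and $T_k\geq4|A|^{k+1}/\epsilon$ for all $k$.

We claim that $\val(p_k)\geq\theta_k$ whenever $\cnt(p_k)\geq T_k$. For $k=0$, every payoff through $p_0$ equals $V$. Assume the claim for $k-1$, and let $\tau=1+|A|\sqrt{T_k}\leq T_k$. Once $p_k$ has count at least $\tau$, Lemma~\ref{lm:select}(ii) shows that each of its allowed actions has count at least $T_{k-1}$. From then on, the action leading to $p_{k-1}$ has index at least $\theta_{k-1}$, and so does every selected action.

Suppose that $p_k$ has count $t\geq T_k$, and consider an action $a$ of count $m\geq1$. If $p_k$ had count less than $\tau$ at the last selection of $a$, then $m\leq\tau$. Otherwise, the first $m-1$ payoffs of $a$ sum to at least $\theta_{k-1}(m-1)-\Gamma\sqrt{t\ln t}$. In both cases,
\[
\tot(p_k,a)\geq\theta_{k-1}m-\tau-\Gamma\sqrt{t\ln t}\,.
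\]
Summing over the actions and using $\tau\leq1+|A|\sqrt t$, we obtain $\tot(p_k)\geq\theta_{k-1}t-t^{3/4}$ for large $T_0$. This is at least $\theta_kt$, which proves the claim.

Now let $n\geq T_H$. The claim gives $V_n\geq V-\epsilon/2$. At most $|A|^H$ iterations end with a simulation, and every other payoff is the total reward of a path. Hence $V_n\leq V+|A|^H/n\leq V+\epsilon$.

A recommended action has value at least $V_n-1/n\geq V-3\epsilon/4$. Its count is at least $T_{H-1}\geq4|A|^H/\epsilon$. So its value exceeds the greatest total reward of a path starting with it by at most $\epsilon/4$. That reward is therefore at least $V-\epsilon$.

Finally, let $\zeta_k=4T_k/\beta$. Since $4/\beta\leq\zeta_{k-1}\leq e^{\zeta_{k-1}/2}$, we have $\zeta_k=(4/\beta)e^{\zeta_{k-1}/2}\leq e^{\zeta_{k-1}}$. Thus $T_H\leq\Tower(H+d')$ for any $d'$ with $\Tower(d')\geq\zeta_0$.
\end{proof}

\end{document}
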